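# When Does a Gradient Penalty Make a Wasserstein GAN Distributionally Robust?

Claude

*Autonomous unpublished manuscript*

For a fixed smooth loss, hedging against a small Wasserstein ball is equivalent to first order to a gradient-norm penalty. This fact has been used to replace a distributionally robust Wasserstein GAN by a penalized one, although the critic of a GAN is optimized over all Lipschitz functions. We determine when the replacement is valid. It is first-order exact for every generator if and only if the data distribution is absolutely continuous. It is uniformly so over generators if and only if, in addition, the dimension is one. Uniformity is restored in every dimension when both distributions have densities of bounded variation, with an error of sharp order $\alpha^{4/3}$ in the radius $\alpha$. Consequently, Gaussian instance noise makes the replacement valid for arbitrary data, and we show that in high dimension $d$ the required noise level has exact order $\alpha\sqrt d$. Without any regularity, the penalized objective dominates the robust objective of radius $2\alpha$, and the factor 2 is optimal.

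*Key words:* Wasserstein distance; distributional robustness; gradient penalty; generative adversarial networks; instance noise

## 1. Introduction

A Wasserstein GAN (Arjovsky et al. 2017) fits a model distribution $\nu$ to a data distribution $\mu$ on $\mathbb R^d$ by minimizing
$$\mathcal W_1(\mu,\nu)=\sup_{f\in\mathcal F}\ \mathbb E_\mu f-\mathbb E_\nu f,$$
where $\mathcal F$ is the class of continuously differentiable 1-Lipschitz critics. Gao, Chen and Kleywegt (2017, Section 5) proposed to protect the critic against perturbations of the data, which gives the objective
$$R_\alpha(\mu,\nu):=\sup_{f\in\mathcal F}\ \inf_{Q:\,\mathcal W_2(Q,\mu)\le\alpha}\ \mathbb E_Qf-\mathbb E_\nu f. \tag{Robust}$$
Appealing to their equivalence between robustness and regularization, they replaced it by
$$G_\alpha(\mu,\nu):=\sup_{f\in\mathcal F}\ \mathbb E_\mu f-\mathbb E_\nu f-\alpha\big(\mathbb E_\mu|\nabla f|^2\big)^{1/2}. \tag{Penalized}$$
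Their critics are neural networks. We work with the class $\mathcal F$ that these networks are meant to represent.

Both objectives lie between $\mathcal W_1-\alpha$ and $\mathcal W_1$. An error of $\alpha$ is therefore the worst possible, and first-order equivalence means an error of $o(\alpha)$. For one critic with an $L$-Lipschitz gradient, Taylor's theorem gives an error of at most $L\alpha^2/2$. However, $L$ is unbounded on $\mathcal F$, and the maximizing critic may change with $\alpha$.

In this paper, we ask for which distributions the equivalence survives the maximization over critics. Our results are as follows.

1. **A bound for arbitrary data.** We always have $R_{2\alpha}\le G_\alpha$, and 2 cannot be lowered (Section 3.1).

2. **A characterization of asymptotic equivalence.** We have $R_\alpha-G_\alpha=o(\alpha)$ for every $\nu$ if and only if $\mu$ has a Lebesgue density. No regularity of the density is needed. For an empirical distribution, the penalty has no effect on the optimal value (Section 3.2).

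3. **A characterization of uniform equivalence.** Training also optimizes over $\nu$. The error is $o(\alpha)$ uniformly in $\nu$ if and only if $\mu$ has a density and $d=1$ (Section 4).

4. **A remedy with a sharp threshold.** For densities of total variation $B$, the error is at most $2\alpha^{4/3}B^{1/3}$. If Gaussian noise of standard deviation $\kappa\alpha\sqrt d$ per coordinate is added to real and generated samples, the error is at most $3\kappa^{-1/3}\alpha$ for all $\mu$ and $\nu$. For small $\kappa$ and large $d$, it can be nearly $\alpha$ (Section 5).

### 1.1. Related Work

*On robustness and regularization.* The equivalence for smooth losses is due to Gao et al. (2017). It was extended to classes of nonsmooth losses by Gao et al. (2024). Blanchet et al. (2021) give expansions that are uniform over compact parameter sets. Bartl et al. (2021) show, for differentiable losses, that the sensitivity of the optimal value is the smallest gradient norm among the nominal optimizers. Our expansion (4) has the same form. These results obtain the equivalence from structure in the loss family, whereas we allow all Lipschitz critics and find the exact condition on the data. Bungert and Stinson (2024) study a related variational limit for adversarial binary classification.

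*On penalties and noise in GANs.* Gradient penalties on real data were studied by Roth et al. (2017) and Mescheder et al. (2018). Instance noise was proposed by Sønderby et al. (2017) and Arjovsky and Bottou (2017). Roth et al. use a penalty to imitate noise, while we use noise to make a penalty imitate robustness. Milne and Nachman (2022) identify a different penalized objective with congested transport.

*On the tools.* Theorem 1 extends the comparison $\mathcal W_2(\mu,\nu)\le2\|\mu-\nu\|_{\dot H^{-1}(\mu)}$ of Peyre (2018), which is the case $G_\alpha=0$. Its proof follows the Hopf–Lax approach to that comparison (Ledoux 2017). Tangential gradients with respect to a measure go back to Bouchitté et al. (1997, 2005); see also Alberti and Marchese (2016). The necessity of a density rests on a theorem of De Philippis and Rindler (2016). That theorem also underlies the characterization, by Alberti et al. (2025), of the measures for which the gradient is closable on Lipschitz functions. Our lower bound on the noise level builds on the idea that the error of a good quantizer is nearly Gaussian (Zamir and Feder 1996).

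Section 2 collects the duality formulas we need. Sections 3–5 prove the results in the order listed, and Section 6 concludes. The quantizer is constructed in the Appendix.

## 2. Preliminary

**Notation.** All distributions are Borel probability measures on $\mathbb R^d$ with finite first moment, and $|\cdot|$ is the Euclidean norm. We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm, $\|\cdot\|_2$ for the $L^2$ norm of a random vector, and $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The distance $\mathcal W_2(\mu,\nu)$ is the infimum of $\|X-Y\|_2$ over couplings, and it may be infinite. The letter $Z$ denotes a standard Gaussian vector, and $\mu_\sigma$ is the convolution of $\mu$ with the law of $\sigma Z$.

Let $\mathrm{Lip}_1$ be the set of all 1-Lipschitz functions and put $I(f):=\mathbb E_\mu f-\mathbb E_\nu f$. The set of Kantorovich potentials is $\mathcal K:=\{f\in\mathrm{Lip}_1:I(f)=\mathcal W_1\}$. We omit the arguments $(\mu,\nu)$ when they are clear.

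**Definition 1 (Robustness cost).** For $f\in\mathrm{Lip}_1$, let
$$V_\alpha(f;\mu):=\sup\big\{\mathbb E[f(X)-f(X')]:\ X\sim\mu,\ \|X-X'\|_2\le\alpha\big\}\in[0,\alpha].$$

Thus $R_\alpha=\sup_f\{I(f)-V_\alpha(f;\mu)\}$. This supremum is the same over $\mathcal F$ and over $\mathrm{Lip}_1$, because mollifications converge uniformly.

Write $H_\tau f(x):=\inf_y\{f(y)+|x-y|^2/(2\tau)\}$. Strong duality for Wasserstein balls (Blanchet and Murthy 2019, Theorem 1) states that
$$\mathbb E_\mu f-V_\alpha(f;\mu)=\sup_{\tau>0}\Big\{\mathbb E_\mu H_\tau f-\frac{\alpha^2}{2\tau}\Big\}. \tag{1}$$

**Lemma 1.** *(i) We have $R_\alpha=\min\{\mathcal W_1(Q,\nu):\mathcal W_2(Q,\mu)\le\alpha\}$. In particular, $R_\alpha\le(\mathcal W_2-\alpha)_+$, and $R_\alpha=0$ if and only if $\mathcal W_2\le\alpha$.*

*(ii) There are a vector field $v$ with $\|v\|_\mu\le\alpha$ and a vector measure $w$ with $|w|(\mathbb R^d)\le G_\alpha$ such that $T:=v\mu+w$ satisfies*
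$$I(f)=\int\nabla f\cdot dT\qquad\text{for all Lipschitz } f\in C^1. \tag{2}$$

*Proof of Lemma 1.* (i) The ball is convex and weakly compact, and $|x|$ is uniformly integrable over it. Hence $Q\mapsto\mathbb E_Qf$ is continuous on the ball, and Sion's minimax theorem gives the formula. The upper bound follows by moving $\mu$ toward $\nu$ along an optimal $\mathcal W_2$ coupling.

(ii) By homogeneity, $I(f)\le\alpha\|\nabla f\|_\mu+G_\alpha\|\nabla f\|_\infty$ for $f\in C_c^1$. By the Hahn–Banach theorem, the functional $(\nabla f,\nabla f)\mapsto I(f)$ extends to $L^2(\mu;\mathbb R^d)\times C_0(\mathbb R^d;\mathbb R^d)$, dominated by $(a,b)\mapsto\alpha\|a\|_\mu+G_\alpha\|b\|_\infty$. The Riesz representation theorems give $v$ and $w$, with (2) valid on $C_c^1$.

For general $f$, apply this to $\chi(x/k)f(x)$, where $\chi$ is a smooth cutoff equal to one near the origin. The gradients of these functions are uniformly bounded, so dominated convergence applies. □

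## 3. Equivalence for a Fixed Generator

### 3.1. A Sharp Bound for Arbitrary Data

**Theorem 1 (Doubling the radius).** *For all $\mu,\nu$ and $\alpha>0$,*
$$R_{2\alpha}(\mu,\nu)\le G_\alpha(\mu,\nu).$$
*In no dimension can 2 be replaced by a smaller constant.*

*Proof of Theorem 1.* Fix $f\in\mathrm{Lip}_1$ and $\tau>0$, and put $u_t=H_tf$. Then $u_t\in\mathrm{Lip}_1$ and $u_t\le f$. Moreover, $u$ is Lipschitz in $(t,x)$ and solves $\partial_tu+|\nabla u|^2/2=0$ almost everywhere (Evans 2010, Section 3.3).

Let $g=\int_0^\tau(2t/\tau^2)u_t\,dt$, so that $g\in\mathrm{Lip}_1$ and $g\le f$. Integration by parts in $t$ and the Cauchy–Schwarz inequality give, Lebesgue almost everywhere,
$$g-u_\tau=\int_0^\tau\frac{t^2}{2\tau^2}|\nabla u_t|^2\,dt\ \ge\ \frac\tau8|\nabla g|^2. \tag{3}$$
By Jensen's inequality, the mollifications satisfy $g^\varepsilon-u_\tau^\varepsilon\ge\tau|\nabla g^\varepsilon|^2/8$ everywhere. Since $\tau a^2/8-\alpha a\ge-2\alpha^2/\tau$ for all $a$,
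$$G_\alpha\ge I(g^\varepsilon)-\alpha\|\nabla g^\varepsilon\|_\mu\ge\mathbb E_\mu u_\tau^\varepsilon-\mathbb E_\nu g^\varepsilon-\frac{(2\alpha)^2}{2\tau}.$$
Let $\varepsilon\to0$, use $g\le f$, and maximize over $\tau$ and $f$. By (1), this proves the inequality.

For sharpness, place both distributions on a coordinate axis. Let $\nu=\delta_0$, and let $X\sim\mu$ satisfy $\mathbb P(X>x)=(1+x)^{-a}$ for $x\ge0$, where $a>2$. Then $I(f)=\mathbb E[f'(X)(1+X)]/a$, so $G_\alpha=0$ for $\alpha=\|1+X\|_2/a$. As $a\downarrow2$, we have $\mathcal W_2=\|X\|_2\to\infty$ and hence $\mathcal W_2/\alpha\to2$. For any $c<2$, Lemma 1(i) then gives $R_{c\alpha}>0$ when $a$ is close to 2. □

### 3.2. Asymptotic Equivalence and Absolute Continuity

**Theorem 2 (Asymptotic equivalence).** *For a data distribution $\mu$, the following are equivalent.*

*(i) $\mu$ is absolutely continuous with respect to Lebesgue measure.*

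*(ii) For every $\nu$, we have $R_\alpha(\mu,\nu)-G_\alpha(\mu,\nu)=o(\alpha)$ as $\alpha\downarrow0$.*

*(iii) The relation in (ii) holds for the $d$ translates of $\mu$ by $-e_1,\dots,-e_d$.*

*In this case, both objectives have the expansion*
$$\mathcal W_1(\mu,\nu)-\alpha\min_{f\in\mathcal K}\|\nabla f\|_\mu+o(\alpha). \tag{4}$$

**Remark 1.** A critic can be flattened across a singular set while its values barely change. This lowers the gradient penalty. It hardly affects the robustness cost, which is continuous under uniform convergence.

The next definition isolates the part of the gradient that cannot be removed in this way.

**Definition 2 (Tangential gradient).** A field $g$ is a *limiting gradient* of a Lipschitz function $f$ if there are uniformly Lipschitz $f_k\in C^1$ with $f_k\to f$ locally uniformly and $\nabla f_k\to g$ weakly in $L^2(\mu)$. Choose a sequence $(g_j)$ of limiting gradients of the zero function that is $L^2(\mu)$-dense among them. Let $\Pi(x)$ be the orthogonal projection onto $\{g_j(x):j\ge1\}^\perp$. Define $\nabla_\mu f:=\Pi g$, where $g$ is any limiting gradient of $f$.

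Limiting gradients exist by mollification and weak compactness. Two limiting gradients of $f$ differ by a limiting gradient of zero, which $\Pi$ annihilates, so $\nabla_\mu f$ is well defined. If $\mu$ has a density, then $\nabla_\mu f=\nabla f$, because $\nabla f_k\to\nabla f$ weak* in $L^\infty(\mathbb R^d)$.

We prove Theorem 2 by expanding each objective separately.

**Proposition 1 (The penalized objective).** *For all $\mu,\nu$ and $\alpha>0$,*
$$G_\alpha=\sup_{f\in\mathrm{Lip}_1}\big\{I(f)-\alpha\|\nabla_\mu f\|_\mu\big\}.$$
*Moreover, $(\mathcal W_1-G_\alpha)/\alpha\to\min_{f\in\mathcal K}\|\nabla_\mu f\|_\mu$ as $\alpha\downarrow0$.*

*Proof of Proposition 1.* The inequality "$\le$" holds because $|\nabla_\mu f|\le|\nabla f|$ for $f\in\mathcal F$.

For the converse, take $v,w,T$ from Lemma 1(ii). Write $w=\omega\mu+w^s$ with $w^s\perp\mu$, and put $u=v+\omega$. Then $T=u\mu+w^s$.

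We claim that $\Pi u=u$ holds $\mu$-almost everywhere. Let $f_k\to0$ be a sequence defining $g_j$. Along a subsequence, $\nabla f_k$ converges weak* in $L^\infty(\mu+|w|)$ to some $\tilde g$, which equals $g_j$ $\mu$-almost everywhere. For $\varphi\in C_c^1$, equation (2) gives
$$\int\varphi\nabla f_k\cdot dT=I(\varphi f_k)-\int f_k\nabla\varphi\cdot dT\longrightarrow0.$$
The measure $\tilde g\cdot T$ therefore vanishes, and so does its $\mu$-density $g_j\cdot u$. This proves the claim.

Now let $f\in\mathrm{Lip}_1$. Let $g$ be a subsequential weak* limit in $L^\infty(\mu+|w|)$ of the gradients of its mollifications. Then $|g|\le1$, and (2) and the claim give
$$I(f)=\int\Pi g\cdot(v+\omega)\,d\mu+\int g\cdot dw^s\le\alpha\|\nabla_\mu f\|_\mu+|w|(\mathbb R^d).$$
Since $|w|(\mathbb R^d)\le G_\alpha$, the formula follows. It implies $(\mathcal W_1-G_\alpha)/\alpha\le\inf_{\mathcal K}\|\nabla_\mu f\|_\mu$.

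Finally, let $\alpha_k\downarrow0$. Choose $f_k\in\mathcal F$ with $f_k(0)=0$ that is $\alpha_k^2$-optimal for $G_{\alpha_k}$. Then $I(f_k)\to\mathcal W_1$ and
$$(\mathcal W_1-G_{\alpha_k})/\alpha_k\ge\|\nabla f_k\|_\mu-\alpha_k.$$
Along a subsequence, $f_k\to f$ locally uniformly and $\nabla f_k\to g$ weakly in $L^2(\mu)$. Dominated convergence gives $f\in\mathcal K$. Also $\liminf\|\nabla f_k\|_\mu\ge\|g\|_\mu\ge\|\nabla_\mu f\|_\mu$. This proves the limit and shows that the minimum is attained. □

**Proposition 2 (The robust objective).** *If $\mu$ has a density, then $(\mathcal W_1-R_\alpha)/\alpha\to\min_{f\in\mathcal K}\|\nabla f\|_\mu$ for every $\nu$.*

*Proof of Proposition 2.* Let $f\in\mathcal K$ and $t>0$. Taking $\tau=t\alpha$ in (1) gives
$$\frac{\mathcal W_1-R_\alpha}{\alpha}\le\frac{V_\alpha(f;\mu)}\alpha\le\frac1{2t}+\int\sup_{|h|\le2t}\Big\{\frac{f(x)-f(x-\alpha h)}\alpha-\frac{|h|^2}{2t}\Big\}\,d\mu(x).$$
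The integrand lies in $[0,t/2]$. By Rademacher's theorem, it converges $\mu$-almost everywhere to $t|\nabla f(x)|^2/2$. Letting $\alpha\to0$ and then optimizing over $t$ bounds the upper limit by $\|\nabla f\|_\mu$.

Conversely, let $\alpha_k\downarrow0$, and let $f_k$ be $\alpha_k^2$-optimal for $R_{\alpha_k}$ with $f_k(0)=0$. As before, a subsequence converges locally uniformly to some $f\in\mathcal K$. For each fixed $h$, the quotients $(f_k(x)-f_k(x-\alpha_kh))/\alpha_k$ are bounded and converge in the sense of distributions to $h\cdot\nabla f$. They therefore converge weak* in $L^\infty(\mathbb R^d)$.

Hence, for every finitely valued Borel field $v$ with $\|v\|_\mu\le1$,
$$\frac{\mathcal W_1-R_{\alpha_k}}{\alpha_k}+\alpha_k\ge\int\frac{f_k(x)-f_k(x-\alpha_kv(x))}{\alpha_k}\,d\mu\longrightarrow\int v\cdot\nabla f\,d\mu.$$
The supremum of the limit over such $v$ is $\|\nabla f\|_\mu$. □

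We also need the following result of De Philippis and Rindler (2016, Corollary 1.12).

> Let $T_1,\dots,T_d$ be finite $\mathbb R^d$-valued measures whose distributional divergences are finite measures. Let $m$ be a finite positive measure with $m\ll|T_j|$ for every $j$. If the vectors $dT_j/d|T_j|$ span $\mathbb R^d$ at $m$-almost every point, then $m$ is absolutely continuous with respect to Lebesgue measure.

*Proof of Theorem 2.* Propositions 1 and 2 show that (i) implies (4), and hence (ii). Clearly (ii) implies (iii).

Assume (iii). Fix $e=e_j$, and let $\nu$ be the translate of $\mu$ by $-e$. Then $\mathcal W_1=\mathcal W_2=1$, so $R_\alpha=1-\alpha$ for $\alpha\le1$. Thus $G_\alpha=1-\alpha+o(\alpha)$.

For each $\alpha$, take $v,w,\omega,u,T$ as in the proof of Proposition 1. Testing (2) with $f(x)=e\cdot x$ gives
$$\Big(\alpha-\int e\cdot v\,d\mu\Big)+\Big(|w|(\mathbb R^d)-\int e\cdot dw\Big)\le\alpha+G_\alpha-1=o(\alpha).$$
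Both brackets are nonnegative. Since $\|v\|_\mu\le\alpha$, the first yields $v/\alpha\to e$ in $L^2(\mu)$. The second yields $(|\omega|-e\cdot\omega)/\alpha\to0$ in $L^1(\mu)$. Moreover,
$$|u|-e\cdot u\le(|v|-e\cdot v)+(|\omega|-e\cdot\omega),\qquad |u|\ge e\cdot v-(|\omega|-e\cdot\omega).$$
It follows that $\mu(|u|\ge\alpha/2)\to1$ and that $u/|u|\to e$ in $\mu$-measure.

Carry this out for each $j$, obtaining $T_j$ and $u_j$. Given $\varepsilon>0$, choose $\alpha$ so small that $u_1,\dots,u_d$ are linearly independent on a Borel set $E$ with $\mu(E)>1-\varepsilon$.

By (2), each $T_j$ has a finite measure as its divergence. Also $\mu|_E\ll|T_j|$, and $dT_j/d|T_j|=u_j/|u_j|$ at $\mu$-almost every point of $E$. The quoted result shows that $\mu|_E$ is absolutely continuous. The singular part of $\mu$ thus has mass less than $\varepsilon$, which proves (i). □

**Example 1 (Empirical data).** Let $\mu$ be finitely supported, and let $x_0$ be an atom. The functions $\varphi(k(x-x_0))/k$ with $\varphi\in C_c^1$ show that $\Pi(x_0)=0$. Therefore $G_\alpha=\mathcal W_1$ for every $\nu$ and every $\alpha$.

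In contrast, $R_\alpha=\mathcal W_1-\alpha+o(\alpha)$ whenever $\nu\perp\mu$. Indeed, take an optimal $\mathcal W_1$ coupling $(X,Y)$ and move $X$ toward $Y$ by $\min(\alpha,|X-Y|)$. This saves $\mathbb E\min(\alpha,|X-Y|)=\alpha-o(\alpha)$.

**Example 2 (Data on a manifold).** Let $\mu$ be supported on the unit sphere, and let $\nu$ be its image under $x\mapsto x/2$. Then $R_\alpha=(1/2-\alpha)_+$. Take $\psi\in\mathcal F$ equal to $|x|-1$ for $|x|\ge1/4$. It is a Kantorovich potential, and the sequence $\sin(k\psi)/k$ shows that $\nabla_\mu\psi=0$. Hence $G_\alpha=1/2$ for all $\alpha$.

## 4. Uniform Equivalence over Generators

To compare the two training problems over arbitrary generator families, one needs an error bound that does not depend on $\nu$.

**Theorem 3 (Uniform equivalence).** *We have $\sup_\nu|R_\alpha(\mu,\nu)-G_\alpha(\mu,\nu)|=o(\alpha)$ if and only if $d=1$ and $\mu$ is absolutely continuous.*

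*Proof of Theorem 3.* By Theorem 2, we may assume that $\mu$ has a density $\rho$.

*The case $d\ge2$.* On $[-1/2,1/2]^2$, consider the function
$$y\mapsto\min\{1,(1+K^{-1}\log(2|y|))_+\}.$$
It is Lipschitz, vanishes at the origin, and equals one on the boundary. Its integral is at least $1-\pi/4$, and its squared gradient has integral $2\pi/K$. Taking $K$ large and multiplying by a small constant, we obtain a $\mathbb Z^2$-periodic 1-Lipschitz function $\varphi$ with
$$\varphi(0)=0,\qquad c:=\int_{[0,1]^2}\varphi-\Big(\int_{[0,1]^2}|\nabla\varphi|^2\Big)^{1/2}>0.$$

Obtain $\nu$ from $\mu$ by rounding the first two coordinates to $\alpha\mathbb Z$. Then $\mathcal W_2\le\alpha$, so $R_\alpha=0$. By Proposition 1, we may test $G_\alpha$ with $\alpha\varphi(x_1/\alpha,x_2/\alpha)$. Rescaled bounded periodic functions converge weak* to their means, so $\liminf G_\alpha/\alpha\ge c$.

*The case $d=1$.* Define
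$$R^\tau=\sup_{f\in\mathrm{Lip}_1}\{\mathbb E_\mu H_\tau f-\mathbb E_\nu f\},\qquad G^\tau=\sup_{f\in\mathcal F}\Big\{I(f)-\frac\tau2\|f'\|_\mu^2\Big\}.$$
Then $R_\alpha=\sup_\tau\{R^\tau-\alpha^2/(2\tau)\}$, and the same holds for $G$. Both $R^\tau$ and $G^\tau$ are nonincreasing in $\tau$. Restricting to $\tau\le K\alpha$ therefore lowers either supremum by at most $\alpha/(2K)$.

Let $F_\mu,F_\nu$ be the distribution functions. Since $I(f)=\int f'(F_\nu-F_\mu)$, pointwise maximization over $|f'|\le1$ gives
$$G^\tau=\frac1\tau\int_0^\tau\!\!\int\big[(F_\nu-F_\mu-t\rho)_++(F_\mu-t\rho-F_\nu)_+\big]\,dy\,dt.$$

The Huber function $h(z)=\tau^{-1}\int_0^\tau(|z|-t)_+\,dt$ is convex and 1-Lipschitz. It is the infimal convolution of $|z|$ and $z^2/(2\tau)$, so $H_\tau f(x)=\inf_y\{f(y)+h(x-y)\}$ for $f\in\mathrm{Lip}_1$. By Kantorovich duality, $R^\tau$ is the optimal transport cost for $h(x-y)$. This cost is attained by the monotone coupling $(X,Y)$ (Villani 2003, Chapters 1–2).

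For this coupling, $\mathbb P(Y\le y<X-t)=(F_\nu(y)-F_\mu(y+t))_+$, and symmetrically with $X$ and $Y$ exchanged. Hence
$$R^\tau=\frac1\tau\int_0^\tau\!\!\int\big[(F_\nu(y)-F_\mu(y+t))_++(F_\mu(y-t)-F_\nu(y))_+\big]\,dy\,dt.$$

Put $\epsilon(\tau)=\sup_{|t|\le\tau}\|\rho(\cdot+t)-\rho\|_{L^1}$, which tends to zero with $\tau$. For $|t|\le\tau$ we have $\|F_\mu(\cdot+t)-F_\mu-t\rho\|_{L^1}\le\tau\epsilon(\tau)$. Thus $|R^\tau-G^\tau|\le2\tau\epsilon(\tau)$, and
$$\sup_\nu|R_\alpha-G_\alpha|/\alpha\le2K\epsilon(K\alpha)+1/(2K).$$
Let $\alpha\to0$ and then $K\to\infty$. □

## 5. Restoring the Equivalence with Instance Noise

The generators used above are concentrated on a grid of scale $\alpha$. A bound on one weak derivative of the densities excludes this behavior. We write $|D\rho|(\mathbb R^d)$ for the total variation of a density, which is $\int|\nabla\rho|$ when $\rho$ is smooth.

**Theorem 4 (Sharp error bound).** *Suppose that $\mu$ and $\nu$ have densities with $B:=|D\rho_\mu|(\mathbb R^d)+|D\rho_\nu|(\mathbb R^d)<\infty$. Then, in every dimension and for all $\alpha>0$,*
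$$|R_\alpha(\mu,\nu)-G_\alpha(\mu,\nu)|\le2\,\alpha^{4/3}B^{1/3}.$$
*The exponent $4/3$ cannot be improved over pairs with bounded $B$, even for $d=1$.*

*Proof of Theorem 4.* For $f\in\mathcal F$ and $s>0$, let $f_s(x)=\mathbb Ef(x+sZ)$. Then $f_s\in\mathcal F$. We estimate three effects of this smoothing.

First, for unit vectors $a,b$,
$$a^\top\nabla^2f_s(x)b=s^{-1}\mathbb E[(a\cdot\nabla f(x+sZ))(b\cdot Z)]\le1/s.$$
Taylor's theorem and the Cauchy–Schwarz inequality, with its case of equality, give
$$\big|V_\alpha(f_s;\mu)-\alpha\|\nabla f_s\|_\mu\big|\le\alpha^2/(2s). \tag{5}$$

Second, for either density $\rho$, the heat equation gives $\frac d{dt}\int f_{\sqrt t}\,\rho=-\frac12\int\nabla f_{\sqrt t}\cdot dD\rho$. Hence
$$|I(f_s)-I(f)|\le s^2B/2. \tag{6}$$

Third, we claim that
$$\|\nabla f_s\|_\mu\le\|\nabla f\|_\mu+\sqrt{sB},\qquad V_\alpha(f_s;\mu)\le V_\alpha(f;\mu)+\alpha\sqrt{sB}. \tag{7}$$
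Averaging $\|\rho_\mu(\cdot-h)-\rho_\mu\|_{L^1}\le|h\cdot D\rho_\mu|(\mathbb R^d)$ over $h=sZ$ shows that $\mathrm{TV}(\mu,\mu_s)\le sB$. Jensen's inequality then gives
$$\|\nabla f_s\|_\mu^2\le\|\nabla f\|_{\mu_s}^2\le\|\nabla f\|_\mu^2+sB,$$
which proves the first part of (7).

Adding the same independent noise to both variables in Definition 1 gives $V_\alpha(f_s;\mu)\le V_\alpha(f;\mu_s)$. Now let $Y\sim\mu_s$ and $\|Y-Y'\|_2\le\alpha$. Couple $X\sim\mu$ with this pair so that $\mathbb P(X\ne Y)\le sB$. Set $X'=Y'$ on $\{X=Y\}$ and $X'=X$ elsewhere. Then $\|X-X'\|_2\le\alpha$, and
$$\mathbb E[f(Y)-f(Y')]\le\mathbb E[f(X)-f(X')]+\mathbb E\big[|Y-Y'|\mathbf 1_{X\ne Y}\big]\le V_\alpha(f;\mu)+\alpha\sqrt{sB}.$$
This proves the second part of (7).

By (5)–(7), the value of $f_s$ in either objective is at least the value of $f$ in the other, minus
$$\frac{\alpha^2}{2s}+\frac{s^2B}2+\alpha\sqrt{sB}.$$
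Choosing $s=(\alpha^2/B)^{1/3}$ proves the bound.

For sharpness, let $\mu$ be uniform on $[0,1]$ and let $L=\alpha^{2/3}<1$. Obtain $\nu$ by translating the mass in $[0,L]$ to $[-L,0]$. Then $B=6$ and $\mathcal W_2\le\alpha$, so $R_\alpha=0$. Proposition 1 with $f(x)=\min(x,0)$ gives $G_\alpha\ge L^2/2=\alpha^{4/3}/2$. □

Adding noise enforces the hypothesis of Theorem 4 for any data and any generator. The next theorem shows how much noise is needed.

**Theorem 5 (Noise threshold).** *Let $\sigma=\kappa\alpha\sqrt d$.*

*(i) For all $\mu,\nu$ and all $\alpha,\kappa>0$,*
$$|R_\alpha(\mu_\sigma,\nu_\sigma)-G_\alpha(\mu_\sigma,\nu_\sigma)|\le3\kappa^{-1/3}\alpha.$$

*(ii) There is an absolute constant $C$ such that, for every $d$, every absolutely continuous $\mu$ and every fixed $\kappa\ge0$,*
$$\liminf_{\alpha\downarrow0}\ \sup_\nu\ \frac{G_\alpha(\mu_\sigma,\nu_\sigma)-R_\alpha(\mu_\sigma,\nu_\sigma)}\alpha\ \ge\ 1-C\sqrt{\kappa+1/d}.$$

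**Remark 2.** Part (i) applies to empirical data of any sample size. Over any family of generators, a minimizer of the noisy penalized objective is $6\kappa^{-1/3}\alpha$-optimal for the noisy robust objective. By part (ii), when $d$ is large and $\sigma\ll\alpha\sqrt d$, there are generators for which the penalty misses almost the whole effect of robustness.

*Proof of Theorem 5.* (i) Each smoothed density has total variation at most $\mathbb E|Z|/\sigma\le\sqrt d/\sigma$. Apply Theorem 4 with $B\le2/(\kappa\alpha)$.

(ii) We take $\nu$ to be a fine quantization of the data, chosen so that almost all data points lie at nearly the same distance from it.

Put $\eta=\kappa+1/d$. The supremum is nonnegative, as $\nu=\mu$ shows. Taking $C\ge2$, we may therefore assume $d\ge3$ and $\eta\le1$. Set
$$r=2(\alpha+\sigma\sqrt d)=2d\eta\alpha,\qquad b=\sigma\sqrt d/r\le1/2.$$
Take $S,\Omega,U,c(U),Y,Z$ and $C_0$ from Lemma 2 in the Appendix.

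The periodic translates of $r\Omega$ tile $\mathbb R^d$, and their diameter is $O(\alpha)$. Obtain $\tilde\mu$ by averaging the density of $\mu_\sigma$ over each tile. That density converges in $L^1$ to the density of $\mu$. The averaging operators are $L^1$ contractions that converge strongly to the identity. Hence $\mathrm{TV}(\tilde\mu,\mu_\sigma)\to0$. Moving the excess mass within each tile gives $\mathcal W_2(\tilde\mu,\mu_\sigma)=o(\alpha)$.

We can represent $\tilde\mu$ as the law of $r(U+\Lambda)$, where $\Lambda$ is a random period vector independent of $(U,Z)$. Let $\nu$ be the law of $r(c(U)+\Lambda)$. Since $Z$ is independent of $c(U)+\Lambda$, the vector $r(c(U)+\Lambda)+\sigma Z$ has law $\nu_\sigma$. Lemma 2 gives
$$\mathcal W_2(\tilde\mu,\nu_\sigma)\le r\|Y-bZ/\sqrt d\|_2\le r(1-b+C_0/d).$$
Since $r(1-b)\ge\alpha$, Lemma 1(i) yields
$$R_\alpha(\mu_\sigma,\nu_\sigma)\le r(1-b+C_0/d)-\alpha+o(\alpha). \tag{8}$$

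For $\delta\in(0,1)$, use the critic $f(x)=\min\{\operatorname{dist}(x,rS),\,r(1-\delta)\}$. Lemma 2 and Chebyshev's inequality give
$$\mathbb E_{\tilde\mu}f\ge r\Big(1-\delta-\frac{C_0}d\Big),\qquad \mathbb E_{\nu_\sigma}f\le\sigma\mathbb E|Z|\le rb,\qquad \|\nabla f\|_{\tilde\mu}\le\frac{C_0}{d\delta}.$$
Replacing $\tilde\mu$ by $\mu_\sigma$ changes the first quantity by $o(\alpha)$ and the third by $o(1)$. By Proposition 1,
$$G_\alpha(\mu_\sigma,\nu_\sigma)\ge r\Big(1-b-\delta-\frac{C_0}d\Big)-\frac{C_0\alpha}{d\delta}-o(\alpha). \tag{9}$$

Subtract (8) from (9), divide by $\alpha$, and choose $\delta=1/(d\sqrt\eta)\le d^{-1/2}$. The lower limit is at least
$$1-(2+C_0)\sqrt\eta-4C_0\eta\ \ge\ 1-(2+5C_0)\sqrt\eta.\qquad\square$$

## 6. Concluding Remarks

Once the critic ranges over all Lipschitz functions, the equivalence between robustness and a gradient penalty becomes a property of the distributions. A data density is exactly what is needed for fixed generators. Over all generators and all data distributions, the equivalence is restored by instance noise above the level $\alpha\sqrt d$.

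Our negative results use critics whose gradients change on scales of order $\alpha$ or below. They do not apply to networks whose curvature is constrained to be much smaller than $1/\alpha$. We have also not determined whether the rate $\kappa^{-1/3}$ in Theorem 5(i) is optimal for Gaussian noise.

## Appendix A: Auxiliary Results

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. For each $d\ge3$, there are a locally finite periodic set $S\subset\mathbb R^d$ and a finite union $\Omega$ of its Voronoi cells whose periodic translates tile $\mathbb R^d$. Let $U$ be uniform on $\Omega$, let $c(U)$ be its nearest point in $S$, and put $Y=U-c(U)$. Then $U$ can be coupled with a standard Gaussian vector $Z$, independent of $c(U)$, so that*
$$\big\||Y|-1\big\|_2\le\frac{C_0}d,\qquad \Big\|Y-\frac{bZ}{\sqrt d}\Big\|_2\le1-b+\frac{C_0}d\quad\text{for all } b\in[0,1/2].$$

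*Proof of Lemma 2.* Place $n$ independent uniform points on a cubic torus whose volume is $n$ times that of the unit ball. Let $L$ be its side, and let $\Delta_n$ be the distance from a fixed point to this sample.

For $t\le L/2$, we have $\mathbb P(\Delta_n>t)=(1-t^d/n)^n$. Since $\Delta_n\le\sqrt d\,L/2$, also $\mathbb P(\Delta_n>t)\le\exp(-(t/\sqrt d)^d)$ for all $t$. Thus, with $\xi$ a standard exponential variable,
$$\lim_{n\to\infty}\mathbb E(\Delta_n-1)^2=\mathbb E(\xi^{1/d}-1)^2\le d^{-2}\,\mathbb E(|\log\xi|+\xi)^2.$$
By Fubini's theorem, for large $n$ some configuration satisfies $\||Y|-1\|_2\le C_1/d$, where $C_1$ is absolute. Let $S$ be its periodic extension, and let $\Omega$ be the union of the Voronoi cells of $n$ representatives.

Let $J$ be the index of the cell containing $U$, and put $p_j=\mathbb P(J=j)$. Let $a_j(\theta)$ be the distance from the center of cell $j$ to its boundary in direction $\theta$. Given $J=j$, the direction $\Theta=Y/|Y|$ has density $a_j^d/(np_j)$ with respect to the uniform law on the sphere. Given $(J,\Theta)$, the variable $(|Y|/a_J(\Theta))^d$ is uniform on $(0,1)$.

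The relative entropy of the conditional law of $\Theta$ given $J$, averaged over $J$, is therefore
$$\mathbb E\log\frac{a_J(\Theta)^d}{np_J}=d\,\mathbb E\log|Y|+1-\sum_jp_j\log(np_j)\le C_1+1.$$
Here we used $\log y\le y-1$ and the nonnegativity of the last sum.

Talagrand's inequality on the unit sphere of $\mathbb R^d$ states that $\mathcal W_2^2(\lambda,\mathrm{unif})\le\frac2{d-2}\mathrm{KL}(\lambda\,\|\,\mathrm{unif})$ for every law $\lambda$ on the sphere (Bakry and Émery 1985, Otto and Villani 2000). Applying it conditionally on $J$ gives a uniform direction $\Theta'$, independent of $J$, with
$$\mathbb E[\Theta\cdot\Theta']\ge1-\frac{C_1+1}{d-2}.$$

Set $Z=\chi\Theta'$, where $\chi$ is independent of everything else and has the law of the norm of a standard Gaussian vector. Then $Z$ is standard Gaussian and independent of $c(U)$. With absolute implied constants,
$$\mathbb E|Y|^2=1+O(1/d),\qquad\mathbb E[Y\cdot\Theta']=1+O(1/d),\qquad\mathbb E\chi/\sqrt d=1+O(1/d).$$
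Expanding the square gives $\mathbb E|Y-bZ/\sqrt d|^2=(1-b)^2+O(1/d)$. Since $1-b\ge1/2$, taking square roots completes the proof. □
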